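# Parameter Schedules Take ℓ₁-ADMM Past the Donoho–Tanner Threshold in Gaussian Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) for ℓ₁-regularized least squares has a penalty parameter and a regularization parameter. We ask how small its reconstruction error can be when both follow a finite schedule. The schedule may depend on the statistical model, but not on the dimension or the data. For i.i.d. Gaussian matrices and i.i.d. sub-Gaussian signals in the large system limit, we prove three results.

1. Without noise, for every sparse signal distribution, plain ADMM reaches arbitrarily small mean-square error (MSE) at some measurement ratios strictly below the Donoho–Tanner threshold.
2. Without noise, it does so at any given measurement ratio above the fraction of nonzero entries, provided that the nonzero magnitudes are spread over sufficiently many scales.
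3. With any fixed over-relaxation and at any noise level, the infimum of the MSE over schedules equals the MSE of Bayes-optimal approximate message passing for the symmetrized signal distribution.

These are existence results. The schedules use extreme parameter values, and we do not bound their length.

## I. Introduction

Compressed sensing recovers a structured vector from fewer linear measurements than unknowns. Its standard decoder, ℓ₁ minimization, has a sharp limit for Gaussian matrices. If a fraction $\kappa$ of the entries is nonzero, recovery succeeds above a measurement ratio $\Delta_{\rm DT}(\kappa)$ and fails below it [2], [3]. Below this Donoho–Tanner threshold, the error of ℓ₁-regularized least squares stays bounded away from zero even with optimal regularization and vanishing noise [4]. Related barriers hold for broad classes of convex penalties [5], [6].

Known ways past these barriers change the decoder. Reweighted ℓ₁ minimization gives different weights to different coordinates, and improves the threshold for certain amplitude distributions [7]. Bayes-optimal approximate message passing (AMP) replaces soft thresholding by a posterior mean [8]. It is optimal among first-order methods with a bounded number of iterations [9].

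ADMM [10], [11] is one of the most common solvers for the ℓ₁ problem. Classical work on its parameters concerns convergence to the optimizer and the speed of that convergence [12], [13]. Unrolled versions of ADMM instead learn parameters for each iteration by minimizing the error from the true signal [14]. Unrolled AMP networks provably match Bayes-optimal AMP when their denoisers are trained neural networks [15]. That result does not address algorithms that keep soft thresholding and tune only scalars.

Hayakawa [1] proposed tuning ADMM with a prediction of its error from the true signal, and suggested iteration-dependent penalties as a further direction. His prediction rests on an unproved iterative extension of the convex Gaussian min-max theorem. A rigorous state evolution for iterations with saddle-point updates was later given in [16]. Such tools evaluate one schedule at a time. They leave open how much tuning can achieve, and whether it remains subject to the threshold of the convex problem.

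In this paper, we optimize over all finite schedules of the penalty and regularization parameters, for Gaussian matrices and i.i.d. sub-Gaussian signals. In the noiseless case, we show that scheduled ADMM passes the Donoho–Tanner threshold for every sparse distribution. For sufficiently spread magnitudes, it succeeds at ratios arbitrarily close to $\kappa$. Both statements include plain ADMM, which is the hardest case. For over-relaxed ADMM, we determine the optimal error exactly at every noise level. To our knowledge, these results are new. The proofs do not use the assumption made in [1].

We treat the schedule as a control and study the set of reachable states. For plain ADMM, the algorithm generates its own dither from the lower spectral edge of $A^\top A$. This dither produces a force on small entries that leaves large entries alone. Dithering is a classical idea in nonlinear control [17]. As in [7], we also use the fact that the ℓ₁ error is small near the threshold. For over-relaxed ADMM, we store several quantized numbers in one coordinate, an idea familiar from narrow neural networks [18].

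Section II describes the algorithm, and Section III states the main results. Section IV explains the construction of the schedules. Section V gives examples, and Section VI concludes. The remaining proofs are in the appendices.

We write $\operatorname{clip}_\theta(t)=\max(-\theta,\min(t,\theta))$ and $\operatorname{soft}_\theta(t)=t-\operatorname{clip}_\theta(t)$, and we set $\operatorname{sign}(0)=0$. Scalar functions act on vectors coordinatewise. For random variables, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2$. With $\Phi$ the standard normal distribution function, put $\chi(t)=2\Phi(t)-1$ and $c_0=\chi'(0)=\sqrt{2/\pi}$.

## II. ADMM with Scheduled Parameters

We observe $y=Ax+v\in\mathbb R^M$, where $x\in\mathbb R^N$, and put $W=A^\top A$. The underlying convex problem is
$$
\min_s\ \tfrac12\|y-As\|_2^2+\lambda\|s\|_1 .\tag{1}
$$

A *schedule* is a finite sequence of positive pairs $(\rho_k,\lambda_k)$, $0\le k<K$. Fix a relaxation parameter $\alpha\in(0,2]$. Starting from $z^0=u^0=0$, ADMM computes
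$$
\begin{aligned}
s^{k+1}&=(W+\rho_kI)^{-1}(A^\top y+\rho_kz^k-u^k),\\
t^{k+1}&=\alpha s^{k+1}+(1-\alpha)z^k+u^k/\rho_k,\\
z^{k+1}&=\operatorname{soft}_{\lambda_k/\rho_k}(t^{k+1}),\\
u^{k+1}&=\rho_k(t^{k+1}-z^{k+1}).
\end{aligned}\tag{2}
$$
Its output is $s^K$. Plain ADMM has $\alpha=1$, and over-relaxed ADMM has $\alpha>1$. The multiplier $u^k$ is retained when the penalty changes, as in [11]. For $\alpha=1$ and constant parameters, (2) is the iteration studied in [1].

The iteration can be written in the single variable $t$. Suppose that $t$ was computed with penalty $\rho$, that it is thresholded at $\theta$, and that the next penalty is $\rho'$. The next value is
$$
t^+=z+\bar u+\alpha(W+\rho'I)^{-1}(A^\top y-Wz-\rho'\bar u),\tag{3}
$$
where $z=\operatorname{soft}_\theta(t)$ and $\bar u=(\rho/\rho')\operatorname{clip}_\theta(t)$.

## III. Main Results

### A. Assumptions

**Assumption III.1.** We let $N\to\infty$ with $M/N\to\Delta\in(0,1)$. The entries of $A$ are i.i.d. $\mathcal N(0,1/N)$. The entries of $x$ are i.i.d. copies of a sub-Gaussian variable $X\sim p_X$. The noise is $v\sim\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$. The three are independent.

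For each schedule, the MSE has a deterministic limit in probability (Appendix A). We study
$$
\mathcal E_\alpha=\inf_{K}\ \inf_{(\rho_k,\lambda_k)_{k<K}}\ \operatorname*{plim}_{N\to\infty}\frac1N\|s^K-x\|_2^2 .
$$
Thus a schedule may depend on $\alpha,\Delta,p_X,\sigma$ and the desired accuracy, but not on $N$, $A$ or $y$.

With $H\sim\mathcal N(0,1)$, the Donoho–Tanner threshold is
$$
\Delta_{\rm DT}(\kappa)=\min_{\tau\ge0}\left\{\kappa(1+\tau^2)+(1-\kappa)\,\mathrm E[\operatorname{soft}_\tau(H)^2]\right\}.\tag{4}
$$
For $0<\kappa<1$, the minimizer is positive and $\kappa<\Delta_{\rm DT}(\kappa)<1$.

### B. Recovery Below the Donoho–Tanner Threshold

**Theorem III.1.** Let Assumption III.1 hold with $\sigma=0$, and fix any $\alpha\in(0,2]$, in particular $\alpha=1$.

(a) For every $p_X$ with $\kappa=\Pr(X\ne0)\in(0,1)$, there is $\Delta_0<\Delta_{\rm DT}(\kappa)$ such that $\mathcal E_\alpha=0$ for all $\Delta\in(\Delta_0,1)$.

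(b) For every $0<\kappa<\Delta<1$, there is $\eta>0$ such that $\mathcal E_\alpha=0$ for every $p_X$ satisfying
$$
\Pr(X\neq0)\le\kappa,\qquad \sup_{t>0}\Pr(t\le|X|\le2t)\le\eta .\tag{5}
$$

For a fixed schedule, the limiting MSE is continuous in $\sigma$. In both cases, therefore, the optimally scheduled MSE also tends to zero as $\sigma\downarrow0$.

### C. The Exact Limit Under Over-Relaxation

Let $\tilde X$ be $X$ multiplied by an independent uniform sign. Let $\operatorname{mmse}(\tau^2)$ be the least MSE for estimating $\tilde X$ from $\tilde X+\tau H$. The state evolution of Bayes-optimal AMP for this distribution is
$$
D_0=\mathrm E[X^2],\qquad D_{j+1}=\operatorname{mmse}\big((\sigma^2+D_j)/\Delta\big).\tag{6}
$$
This sequence is nonincreasing. Denote its limit by $D_{\rm AMP}$.

**Theorem III.2.** Under Assumption III.1, $\mathcal E_\alpha=D_{\rm AMP}$ for every $\alpha\in(1,2]$ and every $\sigma\ge0$.

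The signal need not be sparse. For symmetric $p_X$, the theorem says that over-relaxed ℓ₁-ADMM can match any first-order method with Lipschitz coordinatewise denoisers and a bounded number of iterations.

## IV. Construction of the Schedules

### A. Reachable States

Appendix A represents the large system limit in a Hilbert space $\mathcal H$ of random variables. Coordinatewise maps act pointwise, $W$ becomes a bounded self-adjoint operator, and $A^\top y$ becomes an element $Q$. When $\sigma=0$, we have $Q=WX$. Let $P$ be the projection onto $\ker W$.

Let $\mathcal R\subset\mathcal H$ be the closure of the set of iterates $t^K$ over all schedules, and put $r=\operatorname{dist}(X,\mathcal R)$.

**Lemma IV.1.** We have $0\in\mathcal R$ and $\mathcal E_\alpha\le r^2$. If $t\in\mathcal R$, then $\mathcal R$ also contains the following elements.

- **(M1)** $t+\alpha(W+\rho)^{-1}(Q-Wt)$, for any $\rho>0$.
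- **(M2)** If $\alpha=1$: $\operatorname{soft}_\theta(t)+\gamma W\operatorname{clip}_\theta(t)$ and $t+\gamma W\operatorname{sign}(t)$, for any $\theta,\gamma>0$.
- **(M3)** If $\alpha\ne1$: $\operatorname{soft}_\theta(t)+c\operatorname{clip}_\theta(t)$, for any $\theta>0$ and any $c$ with the sign of $1-\alpha$.

In particular, $\operatorname{soft}_\theta(t)\in\mathcal R$. If $\sigma=0$, then also $X+P(t-X)\in\mathcal R$.

*Proof.* Letting $\rho_0\to\infty$ gives $0\in\mathcal R$. Apart from the second map in (M2), the listed maps are Lipschitz on $\mathcal H$, so it suffices to treat an actual iterate $t$. The regularization parameter of the step that produced $t$ is still free. Hence $\theta$ in (3) is arbitrary, and $\theta\to0$ gives (M1).

A step of this kind with a large penalty $\rho$ changes $t$ by $O(1/\rho)$. We may therefore take $\rho$ in (3) as large as we wish. Let $\rho'\to\infty$, with $\rho=\gamma\rho'^2$ if $\alpha=1$ and $\rho=c\rho'/(1-\alpha)$ otherwise. The maps (3) have bounded Lipschitz constants and converge to the first map in (M2) and to (M3), respectively. Replacing $\gamma$ by $\gamma/\theta$ and letting $\theta\to0$ gives the second map in (M2) at every $t\in\mathcal R$.

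Letting $\gamma\to0$ or $c\to0$ gives soft thresholding. When $\sigma=0$, repeated use of (M1) converges to $X+P(t-X)$. Finally, as $\theta\to0$ and $\rho'\to\infty$, the next output $s$ tends to $t$. Thus $\mathcal E_\alpha\le r^2$. ∎

### B. Where the Error Can Stall

The main step toward Theorem III.1 shows that the error can stall only at a scale where the signal has appreciable probability mass.

**Proposition IV.2.** Fix $\alpha\in(0,2]$ and $\sigma=0$. Consider a sequence of models with $\Delta_j\to\Delta\in(0,1)$ and $\Pr(X_j\ne0)\le\kappa<\Delta$. Suppose that all their distances $r_j$ are positive. Then, for some $L>1$,
$$
\limsup_{j\to\infty}\Pr\big(r_j/L\le|X_j|\le Lr_j\big)>0 .
$$

The following description motivates the proof, which is in Appendices D and E. For $\alpha=1$, equation (3) gives $Pt^+=P\operatorname{soft}_\theta(t)$. The kernel component can thus be changed only by thresholding. To obtain a direction other than ℓ₁ descent at a state $s$, the schedule makes a large excursion in the row space:

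1. It adds a dither $\xi$ supported near the smallest positive eigenvalue of $W$.
2. It amplifies the signs of the dithered state by (M2) and filters them to a narrow spectral band by (M1). Call the result $R$.
3. It thresholds once and removes the excursion, which moves $s$ along $-P\operatorname{sign}(R)$.

The vector $R$ is close to a multiple of $\xi$. Its sign responds to $s$ mainly at coordinates where $\xi$ is nearly zero, and the projection $P$ cancels the average response. What remains compares the sign of $s$ with its dithered average. This difference acts on small entries and vanishes on large ones.

## V. Examples

**Example V.1 (Sparse Vector Reconstruction).** For the Bernoulli–Gaussian signals considered in [1], Theorem III.1(a) gives an interval of measurement ratios below $\Delta_{\rm DT}(\kappa)$ on which plain ADMM reaches arbitrarily small noiseless MSE. No choice of $\lambda$ achieves this with the optimizer of (1) [4].

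Next, let the nonzero magnitudes be log-uniform on $[1/T,1]$. The supremum in (5) is at most $\kappa\log2/\log T$. For any $\Delta\in(\kappa,1)$ and any sufficiently large fixed $T$, plain ADMM therefore reaches arbitrarily small noiseless MSE. Since $\Delta_{\rm DT}(\kappa)\sim2\kappa\log(1/\kappa)$ as $\kappa\to0$, the saving in measurements over ℓ₁ minimization can be an arbitrarily large factor. For $\Delta<\kappa$, even a decoder that knows the support faces an underdetermined system.

**Example V.2 (Binary Vector Reconstruction).** Let $X$ be uniform on $\{-1,1\}$ and let $\sigma=0$. The recursion (6) tends to zero when $\Delta>\sup_{\tau>0}\operatorname{mmse}(\tau^2)/\tau^2$, which is approximately $0.48$ [19]. By Theorem III.2, over-relaxed ℓ₁-ADMM reaches arbitrarily small MSE in this range, although the signal has no zero entries. The box relaxation considered in [1] has threshold $1/2$.

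## VI. Conclusion and Future Work

In the Gaussian model, the threshold of ℓ₁ minimization does not limit ADMM once its two parameters follow a schedule. With over-relaxation, the exact limit is that of Bayes-optimal AMP for the symmetrized distribution.

We have not determined $\mathcal E_\alpha$ in general for $\alpha\le1$, and the constants $\Delta_0$ and $\eta$ are not explicit. Our schedules vary both parameters over extreme ranges and assume exact arithmetic. It remains open how much of the gain survives with fixed $\lambda$, bounded parameter ratios, or a practical number of iterations.

## Appendix A. The Large System Limit

Let $\mu$ be the limiting spectral distribution of $W$. It has mass $1-\Delta$ at zero and density
$$
\frac{\sqrt{(w_+-w)(w-w_-)}}{2\pi w}\quad\text{on }[w_-,w_+],\qquad w_\pm=(1\pm\sqrt\Delta)^2 .
$$
Jointly with $(W,x)$, the vector $A^\top y$ has the law of $Wx+\sigma W^{1/2}v'$, where $v'\sim\mathcal N(0,I_N)$ is independent of them. Let $V\sim\mathcal N(0,1)$ be independent of $X$.

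We use the state evolution theorem of [20], specialized to Gaussian matrices. See also [21].

**Theorem A.1 ([20]).** Let $g_1,\dots,g_m$ be polynomials with $\int g_i\,d\mu=0$, and let $f_1,\dots,f_m$ be Lipschitz. Define
$$
\zeta_i=g_i(W)f_i(x,v',\zeta_1,\dots,\zeta_{i-1}).
$$
Define centered jointly Gaussian variables $Z_i$, independent of $(X,V)$, by
$$
\mathrm E[Z_iZ_l]=\mathrm E[F_iF_l]\int g_ig_l\,d\mu,\qquad F_i=f_i(X,V,Z_1,\dots,Z_{i-1}).
$$
If $\mathrm E[F_iZ_l]=0$ for all $l<i$, then the empirical distribution of the coordinates of $(x,v',\zeta_1,\dots,\zeta_m)$ converges in probability, in Wasserstein-2 distance, to the law of $(X,V,Z_1,\dots,Z_m)$.

We place all these limits in one space. A related lifting appears in [16]. Let $L^2_0(\mu)$ denote the mean-zero functions. There is a separable space $\mathcal H=L^2(\Omega)$, generated by $(X,V)$ and an independent closed Gaussian space $\mathcal G$, with a unitary identification
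$$
\mathcal G=\mathcal K\otimes L^2_0(\mu),\qquad \mathcal K=\mathcal H\ominus\mathcal G .
$$
To construct it, start with $\mathcal K_0=L^2(X,V)$. Given $\mathcal K_i$, extend the isonormal Gaussian process already constructed to $\mathcal K_i\otimes L^2_0(\mu)$, using new independent variables. Let $\mathcal K_{i+1}$ be the orthogonal complement of this process in the enlarged $L^2$ space. These spaces increase, and we take the closures of their unions.

Identifying $\varphi\in\mathcal K$ with $\varphi\otimes1$ gives $\mathcal H=L^2(\mu;\mathcal K)$. Each $f\in\mathcal H$ is thus both a random variable and a $\mathcal K$-valued *spectral function* $f(w)$. Its $\mathcal K$-part is $\int f(w)\,d\mu$, and its $\mathcal G$-part is Gaussian and independent of $X$. Define $g(W)$ as multiplication by $g(w)$, and put $Q=WX+\sigma W^{1/2}V$.

**Lemma A.2.** Consider a finite computation that starts from $x,v'$ and uses Lipschitz coordinatewise maps and multiplications by continuous functions of $W$. Its joint empirical distribution converges, as in Theorem A.1, to that of the same computation in $\mathcal H$.

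*Proof.* By induction, each element $f$ computed in $\mathcal H$ is a Lipschitz function of $X,V$ and finitely many Gaussians $\varphi_i\otimes g_i$, where each $\varphi_i\in\mathcal K$ is such a function of earlier variables. Indeed, the $\mathcal G$-part of such an $f$ lies in the span of these Gaussians, so
$$
f=\varphi\otimes1+\sum_ic_i\,\varphi_i\otimes g_i,\qquad\varphi\in\mathcal K.\tag{7}
$$
After multiplication by a function of $W$, each term has the form
$$
\varphi\otimes h=\Big(\int h\,d\mu\Big)\varphi+\varphi\otimes\Big(h-\int h\,d\mu\Big),
$$
which continues the induction.

The same identities hold for finite $N$, with $\varphi\otimes g$ read as $g(W)\varphi$. Theorem A.1 therefore proves the lemma for polynomials. Uniform approximation gives the general case, because $\|W\|$ is bounded with probability tending to one and all steps are Lipschitz. ∎

We need three properties of this space.

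**(P1)** If $Pe=e\ne0$, there is a standard Gaussian $H\in\mathcal G$ with $\langle e,H\rangle=\sqrt\Delta\,\|e\|$. Its spectral function is bounded, uniformly for $\Delta$ in compact subsets of $(0,1)$.

Indeed, $e=\varphi\otimes1_{\{0\}}$ has $\mathcal K$-part $(1-\Delta)\varphi$. Its $\mathcal G$-part thus has squared norm $\Delta\|e\|^2$, and $H$ is that part normalized.

**(P2)** The $\mathcal K$-part of $g(W)f$ has norm at most $\|g\|_{L^2(\mu)}\|f\|$. A bounded sequence whose spectral mass concentrates on sets of vanishing $\mu$-measure is asymptotically in $\mathcal G$. It is also asymptotically orthogonal to elements with uniformly bounded spectral functions. All three statements follow from Cauchy–Schwarz.

**(P3)** Let $\sigma=0$, let $t\neq0$ be an actual iterate, and let $f=\operatorname{clip}_\theta(t)$. Then $f(w)\ne0$ for all but finitely many $w\in[w_-,w_+]$.

Indeed, for (2), the functions $g_i$ in (7) are rational with no poles on $[0,\infty)$. So $f(w)$ is a rational function with values in a finite-dimensional space, and it is not identically zero.

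## Appendix B. Proof of Theorem III.2

### A. Pointwise Maps

**Lemma B.1.** Let $\alpha>1$ and $t\in\mathcal R$. Then $h(t)\in\mathcal R$ for every odd Borel function $h$ with $h(t)\in\mathcal H$.

*Proof.* Letting $\theta\to\infty$ in (M3) gives multiplication by any negative scalar, and hence by any scalar. Thus $\mathcal R$ is invariant under
$$
\psi_{\theta,k}=\operatorname{clip}_\theta-k\operatorname{soft}_\theta\qquad(k>0),
$$
and under $\operatorname{clip}_\theta$.

Let $I_i=[a_i,b_i]$, $1\le i\le n$, be disjoint intervals in $(0,\infty)$, listed in increasing order, and let $h_i\in\mathbb R$. We show that compositions of the available maps approximate the value $h_i$ uniformly on each $I_i$.

First we collapse the intervals, starting with the last. Suppose that $I_1,\dots,I_i$ are unchanged and that the later intervals have been mapped to distinct points $p>b_i$. Apply $\psi_{a_i,C/k}\circ\psi_{b_i,k}$ and let $k\to\infty$. The earlier intervals are unchanged, $I_i$ collapses to $a_i$, and each $p$ moves to $C(p-b_i)-a_i$. For large $C$, these points are distinct and exceed $a_i$. By induction, all intervals are mapped to distinct positive points, in their original order.

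Next we assign the values. The map $\operatorname{soft}_\theta-\operatorname{clip}_\theta$ negates points in $[-\theta,\theta]$ and subtracts $2\theta$ from points above $\theta$. At step $i$, let $p$ be the smallest unassigned point and choose
$$
2\theta=p-(-1)^{n-i}\varepsilon h_i .
$$
For small $\varepsilon$, this sends $p$ to $(-1)^{n-i}\varepsilon h_i$. It negates the assigned points and keeps the others positive and distinct. After $n$ steps the values are $\varepsilon h_i$, and we divide by $\varepsilon$.

Finally, approximate $h(t)$ in $L^2$ by a bounded odd step function of $t$. Choose intervals on which that function is constant and which contain $|t|$ with probability close to $\Pr(t\ne0)$. All maps above are odd and fix zero. A final clipping controls the error outside the intervals and their reflections. ∎

### B. Achievability

Call a tuple $F=(f_1,\dots,f_n)$ in $\mathcal H$ *stored* if every square-integrable odd Borel function of $F$ belongs to $\mathcal R$. The tuple $(0)$ is stored. Appending such a function of a stored tuple, or permuting its entries, preserves this property. We claim that appending $Q-Wf_1$ does too.

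Approximate $F$ in $L^2$ by an odd function $\hat F$ of $F$ with values in a finite symmetric set. Choose an odd injection $\iota$ from that set into $\mathbb R$ that is close to the first coordinate. Then $q=\iota(\hat F)\in\mathcal R$ is close to $f_1$. By (M1) with $\rho=\alpha/\delta$, the set $\mathcal R$ contains
$$
t_\delta=q+\delta(Q-Wq)+O(\delta^2),
$$
where the error is in $L^2$.

As $\delta\to0$, the point in the range of $\iota$ nearest to $t_\delta$ equals $q$ with probability tending to one. The remainder, divided by $\delta$, tends to $Q-Wq$ in probability. Both decoding operations are odd if we output zero at ties. Lemma B.1 therefore gives $\psi(\hat F,Q-Wq)\in\mathcal R$ for every bounded odd Lipschitz $\psi$. Refining $\hat F$ and $\iota$, and then using the density of these functions among odd $L^2$ functions, proves the claim.

AMP can be written as
$$
p^{j+1}=q^j+\frac{Q-Wq^j}{\Delta}+b_j(p^j-q^{j-1}),\qquad q^j=\eta_j(p^j)\quad(j\ge1),
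$$
with $q^0=0$, $b_0=0$ and deterministic Onsager coefficients $b_j$. For odd Lipschitz denoisers $\eta_j$, the claim shows that every $q^j$ belongs to $\mathcal R$.

By the state evolution of AMP [8], $(X,p^{j+1})$ has the law of $(X,X+\tau_jH)$, where $\tau_j^2=(\sigma^2+\|q^j-X\|^2)/\Delta$. An odd denoiser has the same risk for $X$ and for $\tilde X$. Approximating the posterior means for $\tilde X$ by odd Lipschitz functions gives $r^2\le D_j$ for every $j$. Hence $\mathcal E_\alpha\le D_{\rm AMP}$.

### C. Converse

Multiply each column of $A$ and the corresponding entry of $x$ by a common independent uniform sign. This preserves $y$ and multiplies the iterates by the same signs. Each schedule thus has the same MSE for $X$ as for $\tilde X$.

Let $\sigma>0$. By [9, Theorem 1], a method using a fixed number of multiplications by $A$ and $A^\top$ and Lipschitz coordinatewise maps has asymptotic MSE at least $D_{\rm AMP}$ for the law of $\tilde X$. Replacing the inverses in (2) by polynomials approximates any fixed schedule arbitrarily well by such a method. Hence $\mathcal E_\alpha\ge D_{\rm AMP}$.

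The case $\sigma=0$ follows because the MSE of each schedule is continuous in $\sigma$, while $D_{\rm AMP}$ is nondecreasing in $\sigma$. ∎

## Appendix C. Proof of Theorem III.1

If (b) failed, there would be a sequence of distributions satisfying (5) with $\eta\to0$ and $r_j>0$. Each interval $[r_j/L,Lr_j]$ is covered by a bounded number of intervals $[t,2t]$. This contradicts Proposition IV.2.

If (a) failed, there would be $\Delta_j\in(0,1)$ with $\liminf\Delta_j\ge\Delta_{\rm DT}$ and $r_j>0$. We show that $\Delta_j\to\Delta_{\rm DT}$ and $r_j\to0$. This again contradicts Proposition IV.2, since $p_X$ is fixed and $\Delta_{\rm DT}>\kappa$.

By Lemma IV.1, choose $s=X+e\in\mathcal R$ with $Pe=e$ and $\|e\|^2\le(1+j^{-2})r_j^2$. Put $\theta=r_j/j$ and $z=\operatorname{soft}_\theta(s)\in\mathcal R$. Since $s-z\in\theta\,\partial|z|$,
$$
r_j^2\le\|z-X\|^2\le\|e\|^2-2\theta\,\mathrm E(|z|-|X|)\le\|e\|^2-2\theta\,\mathrm E(|s|-|X|)+2\theta^2 .
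$$
Thus $\mathrm E(|s|-|X|)\le3r_j/(2j)$.

Take $H$ from (P1), and let $\tau>0$ minimize (4). Define $J=H-\tau\operatorname{sign}X$ on $\{X\ne0\}$ and $J=\operatorname{soft}_\tau(H)$ on $\{X=0\}$. Then $\|J\|^2=\Delta_{\rm DT}$, and pointwise
$$
e(H-J)\le\tau(|s|-|X|)-2\tau1_{\{X\ne0\}}(-e\operatorname{sign}X-|X|)_+ .
$$
With $\hat e=e/\|e\|$, taking expectations gives
$$
\sqrt{\Delta_j}+2\tau\,\mathrm E\Big[1_{\{X\ne0\}}\Big(-\hat e\operatorname{sign}X-\frac{|X|}{\|e\|}\Big)_+\Big]\le\langle\hat e,J\rangle+\frac{3\tau}{2j}.\tag{8}
$$

Because $\langle\hat e,J\rangle\le\sqrt{\Delta_{\rm DT}}$, it follows that $\Delta_j\to\Delta_{\rm DT}$, that $\|\hat e-J/\|J\|\|\to0$, and that the expectation in (8) tends to zero. On $\{X\ne0\}$, the variable $-J\operatorname{sign}X$ has conditional law $\mathcal N(\tau,1)$ given $X$. The expectation in (8) would therefore stay bounded away from zero along any subsequence on which $\|e\|$ did. Hence $r_j\to0$. ∎

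## Appendix D. Proof of Proposition IV.2

### A. Preliminaries

Suppose that the conclusion fails. We omit the index $j$ and pass to subsequences when needed. Scaling $X$ and all $\lambda_k$ by the same factor scales $\mathcal R$, so we may assume $r=1$.

Let $\Gamma=\{|X|>1\}$. In probability, $|X|\to\infty$ on $\Gamma$ and $X\to0$ on $\Gamma^c$. Put $p=\lim\Pr(\Gamma^c)\ge1-\kappa$. Choose $s=X+d\in\mathcal R$ with $Pd=d$ and $\|d\|\to1$.

We may assume that $d1_{\Gamma^c}$ converges in law. If $T_j\to\infty$ sufficiently slowly, then
$$
d'=d\,1_{\Gamma^c}1_{\{|d|\le T_j\}}
$$
has the same limit law and has uniformly integrable squares. It differs from $d1_{\Gamma^c}$ only on events of vanishing probability.

Take $H$ from (P1) for $d$. Since $H$ is independent of $X$, we have $\|H1_\Gamma\|\le\sqrt\kappa$. Therefore
$$
\liminf_j\,\langle d',H\rangle\ge\sqrt\Delta-\sqrt\kappa>0 .\tag{9}
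$$

### B. The Case $\alpha\ne1$

Let $\psi=2\operatorname{clip}_T-\operatorname{clip}_{2T}$. This function is the identity on $[-T,T]$ and vanishes outside $[-2T,2T]$. The set $\mathcal R$ contains $s-\varepsilon\psi(s)+O(T\varepsilon^2)$. For $\alpha>1$, this follows from Lemma B.1. For $\alpha<1$, apply (M3) with $(\theta,c)=(T,1-2\varepsilon)$ and then with $(2T,1+\varepsilon)$.

Since $r=1$, letting $j\to\infty$ and then $\varepsilon\to0$ gives $\limsup_j\langle d,\psi(s)\rangle\le0$. But this limit equals $\lim_j\mathrm E[d'\psi(d')]$, which is positive for large $T$ by (9). This is a contradiction.

### C. The Case $\alpha=1$

Define
$$
g_n(w)=\frac{w}{w_-}\Big(\frac{1+w_-}{1+w}\Big)^n,\qquad a_n=\int g_n\,d\mu .
$$
We take $n$ large enough that $0\le g_n\le1$ on the support of $\mu$. The density of $\mu$ vanishes like a square root at $w_-$. Laplace's method gives, uniformly for large $j$,
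$$
a_n\asymp n^{-3/2},\qquad a_n^{-1}\int g_n^2\,d\mu\to2^{-3/2}.\tag{10}
$$

The next lemma, proved in Appendix E, describes the excursion of Section IV-B.

**Lemma D.1.** Let $\alpha=1$, $\sigma=0$ and $r>0$. Let $s=X+d\in\mathcal R$ with $Pd=d$. Fix $\delta>0$ and $n$ as above, and write $a=a_n$. Adjoin independent centered Gaussians $\xi,\zeta$, independent of $\Omega$, with $\operatorname{Var}\xi=1$. Set
$$
U=\operatorname{sign}(\delta s+\xi),\quad m=\chi(\delta s),\quad\beta=\mathrm E[\xi U],\quad Y=g_n(W)m,
$$
$$
\operatorname{Var}\zeta=(1-\|m\|^2-\beta^2)\Big(\int g_n^2\,d\mu-a^2\Big),\qquad B=\beta(1-a)\xi+\zeta .
$$
Then $R=B+Y+a(U-m)$ satisfies $\mathrm E[d\operatorname{sign}R]\le\sqrt{\|d\|^2-r^2}$.

Fix $\varepsilon>0$ and apply the lemma with $\delta=\varepsilon\sqrt a$. Below, $o(1)$ denotes a quantity whose absolute value or $L^2$ norm tends to zero when first $j\to\infty$ and then $n\to\infty$. The lemma gives
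$$
a^{-1}\,\mathrm E[d\operatorname{sign}R]\le o(1).\tag{11}
$$
We show that the left side has a positive limit for small $\varepsilon$.

*Step 1: The part of the error at the spectral edge.* We may assume that the measures $\|d'(w)\|^2\mu(dw)$ converge weakly. Let $Z$ be the spectral restriction of $d'$ to $|w-w_-|\le\eta_j$. Choose $\eta_j\to0$ so slowly that the limiting spectral measure of $d'-Z$ has no atom at the lower edge. Then
$$
\int g_n(w)\,\|(d'-Z)(w)\|^2\,d\mu=o(1).
$$
It follows that $g_n(W)d'=Z+o(1)$. By Cauchy–Schwarz and (P2), the $\mathcal K$-part of $g_n(W)d'$ is $\sqrt a\,o(1)$.

By (P2), $Z$ is asymptotically in $\mathcal G$ and asymptotically orthogonal to $H$. Thus $Z1_{\Gamma^c}$ and $H1_{\Gamma^c}$ are asymptotically orthogonal, with squared norms $p\|Z\|^2$ and $p$ in the limit. Also $\langle d',Z1_{\Gamma^c}\rangle=\langle d',Z\rangle=\|Z\|^2$. For $D=pd'-Z$, Bessel's inequality and (9) give
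$$
\liminf_j\mathrm E[d'D]=\liminf_j\big(p\|d'\|^2-\|Z\|^2\big)\ge(\sqrt\Delta-\sqrt\kappa)^2 .\tag{12}
$$

*Step 2: Expansion of $Y$.* Put $U_0=1_\Gamma\operatorname{sign}X\in\mathcal K$. Uniform integrability of $d'^2$, the identity $\beta=\mathrm E\chi'(\delta s)$, and (10) give
$$
m=U_0+c_0\delta d'+\delta\,o(1),\qquad\beta=c_0p+o(1),\qquad\operatorname{Var}\zeta=a(\nu^2+o(1)),
$$
where $\nu^2=2^{-3/2}(p-c_0^2p^2)>0$.

Let $G_n=U_0\otimes(g_n-a)/\sqrt a\in\mathcal G$. By Step 1 and (P2), the two parts of $Y$ are
$$
Y_{\mathcal G}=\sqrt a\,\big(G_n+c_0\varepsilon Z+o(1)\big),\qquad Y_{\mathcal K}=a\big(U_0+o(1)\big).\tag{13}
$$

*Step 3: The average response cancels.* We have $\mathrm E[\operatorname{sign}(B+Y)\mid\Omega]=h(Y)$, where $h(t)=\chi(t/\|B\|)$. The function $h(t)-h'(0)t$ is uniformly Lipschitz and is $O(|t|^3)$. Since $Y_{\mathcal G}$ is Gaussian, $Y_{\mathcal G}+aU_0$ has $L^6$ norm $O(\sqrt a)$. Hence (13) gives
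$$
\|h(Y)-h'(0)Y\|=O(a^{3/2})+a\,o(1).
$$
Moreover, $\langle d,Y\rangle=0$, because $Pd=d$ and $g_n(0)=0$. Thus
$$
\mathrm E[d\operatorname{sign}(B+Y)]=a\,o(1).\tag{14}
$$

*Step 4: The remaining response.* Almost surely, $\operatorname{sign}R-\operatorname{sign}(B+Y)$ equals

- $2$ when $U=1$ and $-a(1-m)<B+Y<0$;
- $-2$ when $U=-1$ and $0<B+Y<a(1+m)$;
- $0$ otherwise.

Given $B=b$, the variable $\xi$ is Gaussian with mean $b(\beta^{-1}+o(1))$ and standard deviation $\sqrt a\,(\nu/\beta+o(1))$. Uniformly for $|b+Y|\le2a$, (13) therefore gives $\mathrm E[U\mid B=b,\Omega]=\bar U+o(1)$, where
$$
\bar U=U_0+1_{\Gamma^c}\,\chi\Big(\frac{c_0\varepsilon D-G_n}{\nu}\Big).
$$

The density of $B$ is bounded. On this window, it equals $c_1+o(1)$ with $c_1=(c_0p\sqrt{2\pi})^{-1}$. Integrating over the two intervals yields
$$
\mathrm E[\operatorname{sign}R-\operatorname{sign}(B+Y)\mid\Omega]=2c_1a\big(\bar U-m+o(1)\big).
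$$
Now use $m=U_0+o(1)$, equation (14), and $\mathrm E|d1_{\Gamma^c}-d'|\to0$. We obtain
$$
a^{-1}\,\mathrm E[d\operatorname{sign}R]=2c_1\,\mathrm E\Big[d'\chi\Big(\frac{c_0\varepsilon D-G_n}{\nu}\Big)\Big]+o(1).\tag{15}
$$

*Step 5: Conclusion.* Along a diagonal subsequence in $j$, the family $(d',D,(G_n)_n)$ converges in law. We keep the same names for the limit variables. They satisfy $\mathrm E[d'D]>0$, by (12) and uniform integrability.

The limiting sequence $(G_n)$ is jointly Gaussian. By (10), its variances tend to $2^{-3/2}(1-p)$. For fixed $n$, we have $|\operatorname{Cov}(G_n,G_l)|\le\sqrt{a_l/a_n}\to0$ as $l\to\infty$. Hence $G_n$ is asymptotically independent of any fixed random variables on the limit space, including $(d',D)$.

Put $\tilde\nu^2=\nu^2+2^{-3/2}(1-p)$. Equations (11) and (15) imply
$$
\mathrm E\big[d'\chi(c_0\varepsilon D/\tilde\nu)\big]\le0\qquad\text{for every }\varepsilon>0 .
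$$
Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\mathrm E[d'D]\le0$, a contradiction. ∎

## Appendix E. Proof of Lemma D.1

*Step 1: Generating the dither.* We construct unit vectors $\xi_i\in\mathcal G$ with
$$
\|(W-w_-)\xi_i\|\to0,\qquad\operatorname{dist}(s+\xi_i/\delta,\mathcal R)\to0 .\tag{16}
$$

Since $r>0$, we have $X\ne0$, and so $(I-P)s=(I-P)X\ne0$. Choose an actual iterate $t\ne0$ close to $s$, and let $f=\operatorname{clip}_\theta(t)$ with $\theta$ small. Apply (M2), and then apply (M1) $l$ times with $\rho=1$. This gives
$$
X+(I+W)^{-l}(\operatorname{soft}_\theta(t)-X)+\gamma W(I+W)^{-l}f\in\mathcal R .
$$
The sum of the first two terms is within $\|t-s\|+\theta$ of $s$. Choose $\gamma$ so that the last term has norm $1/\delta$. By (P3), its spectral mass concentrates at $w_-$ as $l\to\infty$. By (P2), it is asymptotically in $\mathcal G$. This proves (16).

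*Step 2: Filtering the dithered signs.* Since $w_-$ is not an eigenvalue of $W$, (16) implies that $\xi_i\to0$ weakly. After a perturbation tending to zero, we may assume $\xi_i\perp\mathcal G_i$, where the finite-dimensional spaces $\mathcal G_i$ increase sufficiently slowly to $\mathcal G$.

Let $\mathcal F_i$ be generated by $X$, $V$ and $\mathcal G_i$, and put $s_i=\mathrm E[s\mid\mathcal F_i]$. Then $s_i\to s$, and $\xi_i$ is independent of $\mathcal F_i$. We have the orthogonal decomposition
$$
U_i:=\operatorname{sign}(\delta s_i+\xi_i)=\chi(\delta s_i)+\beta_i\xi_i+\omega_i ,
$$
where $\beta_i\to\beta$, $\omega_i\in\mathcal K$, $\mathrm E[\omega_i\mid\mathcal F_i]=0$ and $\|\omega_i\|^2\to1-\|m\|^2-\beta^2$.

Since $g_n(w_-)=1$, up to an error tending to zero in $L^2$,
$$
g_n(W)U_i=Y+\beta\xi_i+a\omega_i+\zeta_i,\qquad\zeta_i=\omega_i\otimes(g_n-a)\in\mathcal G .
$$
The sequence $\omega_i$ tends weakly to zero, and so does $\zeta_i$. By (P2), $\langle\xi_i,\zeta_i\rangle\to0$. Thus the Gaussians $\xi_i$ and $\zeta_i$ are asymptotically independent of each other and of $(d,s,Y)$. It follows that $(d,g_n(W)U_i)$ converges in law to $(d,R)$.

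By (16), choose $t_i\in\mathcal R$ with $\|t_i-s-\xi_i/\delta\|\to0$. The variables $\delta s_i+\xi_i$ have uniformly bounded densities, so $\|\operatorname{sign}(t_i)-U_i\|\to0$. Hence, with $R_i=g_n(W)\operatorname{sign}(t_i)$, the pair $(d,R_i)$ also converges in law to $(d,R)$. The variable $R$ has no atom at zero, since it is piecewise affine in $\xi$ with slope $\beta(1-a)>0$.

*Step 3: Thresholding during the excursion.* Apply the second map in (M2) to $t_i$, and then apply (M1) $n$ times with $\rho=1$. For every $\gamma>0$, this gives
$$
X+(I+W)^{-n}(t_i-X)+\gamma R_i\in\mathcal R .
$$
Apply $\operatorname{soft}_\theta$, project onto $X+\ker W$ using Lemma IV.1, and let $\gamma\to\infty$. Since $PR_i=0$, we obtain
$$
X+P(t_i-X)-\theta Pf_i\in\mathcal R,
$$
where $|f_i|\le1$ and $f_i=\operatorname{sign}(R_i)$ on $\{R_i\ne0\}$.

Now $P(t_i-X)\to d$ and $\langle d,f_i\rangle\to\mathrm E[d\operatorname{sign}R]$. By the definition of $r$,
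$$
r^2\le\|d\|^2-2\theta\,\mathrm E[d\operatorname{sign}R]+\theta^2\qquad\text{for all }\theta>0 .
$$
Optimizing over $\theta$ proves the lemma. ∎
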